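# The Sample Complexity of Poisson Square Root Graphical Models Is Doubly Exponential in the Width, with a Sharp Leading Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to recover the graph of a Poisson square root graphical model (PSQR). Consider models on $p$ variables whose parameter matrix has rows of $l_1$ norm at most $w$ and whose edges have weight at least $\kappa$ in absolute value. For $w\ge1$, small $\kappa$ and large $p$, we show that the minimax sample size for failure probability $\delta$ is
$$\exp\big(2we^{w/4}+O(w)\big)\,\kappa^{-2}\log(p/\delta).$$
The upper bound is attained in polynomial time by one constrained logistic regression per pair of variables. It needs no incoherence, eigenvalue, degree or boundedness condition. The double exponential appears only when positive and negative parameters coexist. This improves the sparsistency theorem of Geng, Kuang, Peissig and Page, which needs order $\log^5p$ samples and four further assumptions. We also give a five-variable PSQR on which their Poisson pseudo-likelihood estimator fails for every choice of penalty.

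## 1 Introduction

Multivariate counts arise wherever events are tallied. Health records count prescriptions and diagnoses, sequencing experiments count reads, and document collections count words. In each case some event types excite one another while others inhibit one another. Poisson square root graphical models (PSQRs, Inouye et al., 2016) allow both kinds of dependence without truncating the counts. They are also the building block of the temporal models of Geng et al. (2018).

This flexibility raises a statistical question: *how many samples does it take to recover the graph of a PSQR, and what does it cost to allow both signs of dependence?*

The closest earlier result is Theorem 1 of Geng et al. (2018). It gives sparsistency of an $l_1$-penalized Poisson pseudo-likelihood from order $\log^5p$ samples. It assumes moment bounds, bounded conditional means, mutual incoherence and a bound on a Taylor remainder. Its penalty must exceed a multiple of the error of the Poisson approximation, which does not shrink with the sample size $n$, and must also be $O(\sqrt{\log^5p/n})$. Other analyses of unbounded variables have related restrictions. Yang et al. (2015) require incoherence. The semiparametric theory of Yang et al. (2018) covers PSQRs after taking square roots, but it assumes sparse eigenvalue bounds and $n\gg s^2\log^9p$ for degree $s$. The score matching bounds of Smedira et al. (2026), for continuous polynomial families, are polynomial in $p$.

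For finite alphabets, a bound on the row norms of the parameters, called the width, is enough. Order $\kappa^{-4}\log p$ samples then suffice (Klivans and Meka, 2017; Wu et al., 2019; Vuffray et al., 2020), and Shah et al. (2021) treat bounded continuous variables. These arguments use a uniform bound on the local energy, which PSQRs lack. For Ising models the optimal dependence on the width is singly exponential (Santhanam and Wainwright, 2012; Vuffray et al., 2016), so the doubly exponential bound of Bresler (2015) was not intrinsic to that problem. For PSQRs it is intrinsic. We make three contributions:

- **Upper bound.** Suppose the positive entries of each row sum to at most $a$, and the negative entries sum to at most $b$ in absolute value. A polynomial-time estimator recovers the graph from $O(\exp(2be^{a/4}+5a+4b)\,\kappa^{-2}\log(p/\delta))$ samples. It also estimates every interaction at rate $\sqrt{\log p/n}$, even in dense models.
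- **Lower bound.** For small $\kappa$ and large $p$, every estimator needs $\Omega(\exp(2be^{a/4}-19b)\,\kappa^{-2}\log(p/\delta))$ samples. The rates in $p$, $\delta$ and $\kappa$ are therefore optimal, and so are the constants $2$ and $1/4$. We know of no earlier minimax lower bound for PSQRs.
- **A counterexample.** Poisson pseudo-likelihood is not sparsistent for all PSQRs of bounded width, so the change of estimator is necessary.

## 2 Background

We recall the model and then define the quantities that govern its sample complexity.

### 2.1 Poisson Square Root Graphical Models

Let $\mathbb N:=\{0,1,2,\dots\}$. The PSQR with symmetric parameter $\Theta\in\mathbb R^{p\times p}$ is the distribution on $\mathbb N^p$ given by
$$\mathrm P(\mathbf x;\Theta)\propto\exp\Big[\sum_j\theta_{jj}\sqrt{x_j}+\sum_{j<k}\theta_{jk}\sqrt{x_jx_k}-\sum_j\log(x_j!)\Big].\tag{1}$$
Its graph joins $j\ne k$ when $\theta_{jk}\neq0$. Since $\sqrt{x_jx_k}\le(x_j+x_k)/2$, all exponential moments of $\mathbf X$ are finite, locally uniformly in $\Theta$. This justifies the interchanges of sums and derivatives below.

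Write $Y_j:=\sqrt{X_j}$. Given the other variables, $X_j$ has the law $\mathrm P_{\eta_j}$, where
$$\mathrm P_\eta(x)\propto\frac{e^{\eta\sqrt x}}{x!},\qquad \eta_j:=\theta_{jj}+\sum_{k\ne j}\theta_{jk}Y_k.\tag{2}$$
We observe i.i.d. samples $\mathbf x_1,\dots,\mathbf x_n$ from $\mathrm P:=\mathrm P(\cdot\,;\Theta^*)$, with $p\ge2$.

### 2.2 Excitation, Inhibition and Width

Let $s^+:=\max(s,0)$ and $s^-:=\max(-s,0)$. The *excitation*, *inhibition* and *width* of $\Theta$ are, respectively,
$$\max_j\sum_k\theta_{jk}^+,\qquad\max_j\sum_k\theta_{jk}^-,\qquad\max_j\sum_k|\theta_{jk}|.$$
All three sums include the diagonal entry.

The following intuition explains our bounds. Excitation $a$ can raise the square roots of a group of counts to about $e^{a/4}$. A variable inhibited by that group with total weight $b$ is nonzero with probability about $\exp(-be^{a/4})$. An edge between two such variables has an effect only when both are nonzero.

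## 3 Modeling

We describe a PSQR through the unit squares of the lattice, which removes all partition functions. Fix a pair $j<k$. For $\mathbf t\in\mathbb N^p$, the square with lowest corner $\mathbf t$ has the four corners
$$\mathbf t^\sigma:=\mathbf t+\tfrac{1+\sigma_1}2\mathbf e_j+\tfrac{1+\sigma_2}2\mathbf e_k,\qquad\sigma\in\{-1,1\}^2.$$
Let $G(\mathbf t):=\prod_\sigma\mathrm P(\mathbf t^\sigma)^{1/4}$ be the geometric mean of their probabilities. Define
$$c(t):=\frac{\sqrt{t+1}+\sqrt t}2,\qquad d(t):=\frac{\sqrt{t+1}-\sqrt t}2\in\Big[\frac1{4\sqrt{t+1}},\frac12\Big],$$
and abbreviate $d_j:=d(t_j)$ and $d_k:=d(t_k)$. The square roots of coordinates $j$ and $k$ of $\mathbf t^\sigma$ are $c(t_j)+\sigma_1d_j$ and $c(t_k)+\sigma_2d_k$.

Define $\mathbf u,\mathbf v\in\mathbb R^p$ by $u_j=v_k=1$, $u_k=c(t_k)$, $v_j=c(t_j)$, and $u_l=v_l=\sqrt{t_l}$ for $l\ne j,k$. Substituting in (1) gives
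$$H(\mathbf t,\sigma):=\log\frac{\mathrm P(\mathbf t^\sigma)}{G(\mathbf t)}=\boldsymbol\beta^{*\top}\mathbf z(\mathbf t,\sigma)+o(\mathbf t,\sigma),\tag{3}$$
where
$$\boldsymbol\beta^*:=(\theta^*_{jk},\ \boldsymbol\theta^*_j,\ \boldsymbol\theta^*_k),\qquad\mathbf z:=(\sigma_1\sigma_2d_jd_k,\ \sigma_1d_j\mathbf u,\ \sigma_2d_k\mathbf v),$$
$$o:=-\tfrac{\sigma_1}2\log(t_j+1)-\tfrac{\sigma_2}2\log(t_k+1).$$
Here $\boldsymbol\theta_j^*$ is row $j$ of $\Theta^*$. We number the coordinates of $\boldsymbol\beta^*$ and $\mathbf z$ from $0$ to $2p$. The parameter $\theta^*_{jk}$ occurs three times in $\boldsymbol\beta^*$. We will let these copies vary separately and use only coordinate $0$.

Finally, let $\mathcal S(\mathbf x):=\{(\mathbf t,\sigma):\mathbf t\in\mathbb N^p,\ \mathbf t^\sigma=\mathbf x\}$. It lists the at most four squares with a corner at $\mathbf x$.

## 4 Estimation

We first show why Poisson pseudo-likelihood does not suffice. We then define our estimator and state its guarantee together with the lower bound.

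### 4.1 Poisson Pseudo-Likelihood

Geng et al. (2018) minimize, over symmetric $\Theta$,
$$F_n(\Theta)+\lambda\sum_{j<k}|\theta_{jk}|,\qquad F_n(\Theta):=\frac1n\sum_{i=1}^n\sum_{j=1}^p\big(e^{h_{ij}}-h_{ij}x_{ij}\big),\tag{4}$$
where $h_{ij}:=\theta_{jj}+\sum_{k\ne j}\theta_{jk}x_{ik}$. The conditional laws behind (4) differ from (2), and the difference can create false edges.

**Proposition 1.** *There is a PSQR on five variables, of width at most $1$, with the following property. Almost surely, for all sufficiently large $n$, no minimizer of (4) for any $\lambda\ge0$ has the correct graph.*

### 4.2 Pair Screening

Fix $\delta\in(0,1)$ and an upper bound $B$ on the width. Set
$$\ell:=\log\frac{4p^3}\delta,\qquad\Lambda:=\sqrt{\frac n\ell},\qquad\rho(h):=\Lambda\log\Big(1+\frac{e^{-h}}\Lambda\Big).$$
For each pair $j<k$, consider the convex loss
$$L(\boldsymbol\beta):=\frac1n\sum_{i=1}^n\ \sum_{(\mathbf t,\sigma)\in\mathcal S(\mathbf x_i)}\rho\big(\boldsymbol\beta^\top\mathbf z(\mathbf t,\sigma)+o(\mathbf t,\sigma)\big)\tag{5}$$
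on the product set
$$\mathcal C:=[-B-1,B+1]\times\{\mathbf s\in\mathbb R^p:\|\mathbf s\|_1\le B\}^2.$$
This is a logistic regression with an offset. Let $\hat{\boldsymbol\beta}\in\mathcal C$ be any point satisfying
$$\max_{\boldsymbol\beta\in\mathcal C}\ \nabla L(\hat{\boldsymbol\beta})^\top(\hat{\boldsymbol\beta}-\boldsymbol\beta)\le1/\Lambda.\tag{6}$$
Every exact minimizer qualifies. Our estimate is $\hat\theta_{jk}:=\hat\beta_0$.

The construction draws on several known ideas. As $\Lambda\to\infty$, (5) becomes a two-variable form of interaction screening (Vuffray et al., 2016). Comparing neighboring states is the principle of ratio matching and minimum probability flow (Hyvärinen, 2007; Sohl-Dickstein et al., 2011). The equation for $\beta_0$ is related to doubly robust odds ratio estimation (Tchetgen Tchetgen et al., 2010), and Tan (2020) uses exponential losses to control nuisance errors. Soft truncation at level $\sqrt{n/\ell}$ follows Catoni (2012), and our use of $|\rho'''|\le\rho''$ follows Bach (2010).

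### 4.3 Sparsistency Guarantee

The first assumption only fixes the size of the parameters. Every PSQR satisfies it for some $a$ and $b$.

**Assumption 1.** $\Theta^*$ has excitation at most $a$ and inhibition at most $b$, where $a,b\ge0$.

The second is used only to pass from parameter estimates to a graph.

**Assumption 2.** Every nonzero off-diagonal entry of $\Theta^*$ has absolute value at least $\kappa>0$.

**Theorem 1.** *Suppose Assumption 1 holds, and take $B:=a+b$. There is an absolute constant $C$ such that, for every $n\ge1$, with probability at least $1-\delta$,*
$$\max_{j<k}|\hat\theta_{jk}-\theta^*_{jk}|\le C\exp\Big(be^{a/4}+\tfrac52a+2b\Big)\sqrt{\frac{\log(4p^3/\delta)}n}.\tag{7}$$
*If Assumption 2 also holds and*
$$n>4C^2\exp\big(2be^{a/4}+5a+4b\big)\,\kappa^{-2}\log(4p^3/\delta),$$
*then on the same event the pairs with $|\hat\theta_{jk}|>\kappa/2$ are exactly the edges of $\Theta^*$. The estimates can be computed with $O(n^2p^3(1+B)^2(1+x_{\max}))$ arithmetic operations and elementary function evaluations, where $x_{\max}$ is the largest observed count.*

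The next theorem shows that no estimator can improve the leading exponent, whatever its running time.

**Theorem 2.** *Let $a,b>0$ and $\delta\le1/4$. Let $D\ge\max(3,b)$ be an integer with $\kappa\le\min(a,b)/(2D)$ and $p\ge4(D+2)^2$. Suppose an estimator recovers the graph from $n$ samples with probability at least $1-\delta$ for every $\Theta^*$ satisfying Assumptions 1 and 2. Then*
$$n\ge\frac1{30}\exp\Big[2b\Big(1-\frac1D\Big)e^{a/4-a/(2D)}-18b\Big]\,\kappa^{-2}\log\frac p\delta.\tag{8}$$
*If $D\ge(a+2)e^{a/4}$, the expression in square brackets is at least $2be^{a/4}-19b$. When $a=b=w$, (8) holds even if success is required only on models of width at most $w$.*

Let $n^*$ be the least sample size at which some estimator recovers the graph, with probability at least $1-\delta$, for every PSQR of width at most $w$ that satisfies Assumption 2.

**Corollary 1.** *Let $w\ge1$, $\kappa\le e^{-w/4}/8$, $p\ge144w^2e^{w/2}$ and $\delta\le1/4$. For an absolute constant $C'$,*
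$$\frac{e^{-19w}}{30}\ \le\ \frac{n^*}{\exp(2we^{w/4})\,\kappa^{-2}\log(p/\delta)}\ \le\ C'e^{9w}.$$

All proofs are in the Appendix. The remaining gap $e^{O(w)}$ is polylogarithmic in the leading factor $\exp(2we^{w/4})$.

The double exponential does not depend on edges being very weak. For fixed $\kappa\le1/4$, take $D=\lfloor w/(2\kappa)\rfloor$ and $p\ge4(D+2)^2$. The exponent in (8) is then $(2e^{-\kappa}-o(1))we^{w/4}$ as $w\to\infty$.

It does depend on having both signs. The factor in the sample size of Theorem 1 is only $e^{6b}$ when $a=0$, and only $e^{5a}$ when $b=0$.

## 5 Conclusion

A width bound and a minimum edge weight suffice to learn the graph of a PSQR in polynomial time from order $\kappa^{-2}\log(p/\delta)$ samples. The optimal dependence on the width is $\exp(2we^{w/4}+O(w))$, and it comes from excitation feeding inhibition. We have not identified the $O(w)$ term. Like the theorem we improve, our results concern i.i.d. samples from one PSQR. We do not treat the subject-specific models generated by a temporal template.

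## References

- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *STOC*.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Stat.* 48.
- Geng, S., Kuang, Z., Peissig, P., and Page, D. (2018). Temporal Poisson square root graphical models. *ICML*. arXiv:2005.06462.
- Hyvärinen, A. (2007). Some extensions of score matching. *Comput. Stat. Data Anal.* 51.
- Inouye, D., Ravikumar, P., and Dhillon, I. (2016). Square root graphical models. *ICML*. arXiv:1603.03629.
- Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*.
- Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *FOCS*.
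- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Santhanam, N. and Wainwright, M. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory* 58.
- Shah, A., Shah, D., and Wornell, G. (2021). On learning continuous pairwise Markov random fields. *AISTATS*. arXiv:2010.15031.
- Smedira, D., Jayakumar, A., Misra, S., Vuffray, M., and Lokhov, A. (2026). Finite sample bounds for learning with score matching. arXiv:2605.14168.
- Sohl-Dickstein, J., Battaglino, P., and DeWeese, M. (2011). Minimum probability flow learning. *ICML*.
- Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. *Ann. Stat.* 48.
- Tchetgen Tchetgen, E., Robins, J., and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika* 97.
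- Vuffray, M., Misra, S., Lokhov, A., and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. *NIPS*. arXiv:1605.07252.
- Vuffray, M., Misra, S., and Lokhov, A. (2020). Efficient learning of discrete graphical models. *NeurIPS*. arXiv:1902.00600.
- Wu, S., Sanghavi, S., and Dimakis, A. (2019). Sparse logistic regression learns all discrete pairwise graphical models. *NeurIPS*. arXiv:1810.11905.
- Yang, E., Ravikumar, P., Allen, G., and Liu, Z. (2015). Graphical models via univariate exponential family distributions. *JMLR* 16. arXiv:1301.4183.
- Yang, Z., Ning, Y., and Liu, H. (2018). On semiparametric exponential family graphical models. *JMLR* 19. Conditions quoted from arXiv:1412.8697v2.

## 6 Appendix

Section 6.1 collects two concentration inequalities. Section 6.2 bounds the size of the counts in a PSQR from above and below. Section 6.3 analyzes the loss (5). Sections 6.4 to 6.6 then prove the results of Section 4. Throughout,
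$$M:=e^{a/4},\qquad R:=M+1,\qquad g(y):=4y\log y\quad(g(0):=0).$$

### 6.1 Concentration Inequalities

**Lemma 1** (Bernstein; Boucheron et al., 2013, Theorem 2.10). *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. with $\mathbb E|\zeta_1|^q\le\frac{q!}2\nu K^{q-2}$ for all integers $q\ge2$. With probability at least $1-2e^{-\ell}$,*
$$\Big|\frac1n\sum_i\zeta_i-\mathbb E\zeta_1\Big|\le\sqrt{\frac{2\nu\ell}n}+\frac{K\ell}n.$$

**Lemma 2.** *Let $X$ be Poisson with mean $m^2$, where $m>0$, and let $Y=\sqrt X$. Then $\mathbb E(Y-m)^2\le1$ and $\mathbb Ee^{(Y-m)^2/2}\le3$.*

*Proof.* The first claim follows from $|Y-m|\le|X-m^2|/m$. The Chernoff bound for either tail at $x$ is $\exp[-(x\log(x/m^2)-x+m^2)]$. By $\log s\le s-1$,
$$x\log(x/m^2)-x+m^2\ge(\sqrt x-m)^2.$$
Hence $\mathrm P(|Y-m|\ge s)\le2e^{-s^2}$, and $\mathbb Ee^{(Y-m)^2/2}\le1+\int_0^\infty2se^{-s^2/2}\,ds=3$. ∎

### 6.2 Technical Lemmas

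The constant $1/4$ in both theorems comes from the following univariate estimate.

**Lemma 3.** *For every $\eta\in\mathbb R$, if $X\sim\mathrm P_\eta$ and $Y=\sqrt X$, then*
$$\eta-2\le\mathbb E_\eta g(Y)\le\eta^++4.$$

*Proof.* Put $f(0):=0$ and $f(x):=\sqrt x+\sqrt{x-1}$ for $x\ge1$. Then $0\le f(x+1)-f(x)\le\sqrt2$. By (2),
$$\mathrm P_\eta(x-1)=\mathrm P_\eta(x)\exp\big(\log x-\eta/f(x)\big),\qquad x\ge1.\tag{9}$$
Multiply by $f(x)$, sum over $x$, and use $e^s\ge1+s$:
$$\mathbb E_\eta f(X+1)\ge\sum_{x\ge1}\mathrm P_\eta(x)\big[f(x)+f(x)\log x-\eta\big].$$
Thus $\sum_{x\ge1}\mathrm P_\eta(x)f(x)\log x\le\eta^++\sqrt2$. For $x\ge1$ we have $g(\sqrt x)-f(x)\log x=(\log x)/f(x)\le1$. The upper bound follows.

Using (9) in the other direction,
$$\mathbb E_\eta f(X)=\mathbb E_\eta\big[f(X+1)e^{\eta/f(X+1)-\log(X+1)}\big]\ge\mathbb E_\eta\big[f(X+1)+\eta-f(X+1)\log(X+1)\big].$$
Hence $\eta\le\mathbb E_\eta[f(X+1)\log(X+1)]\le\mathbb E_\eta g(\sqrt{X+1})$. The function $g(\sqrt x)=2\sqrt x\log x$ vanishes at $0$ and $1$, and its derivative on $[1,\infty)$ is $(\log x+2)/\sqrt x\le2$. So $g(\sqrt{X+1})\le g(Y)+2$, which gives the lower bound. ∎

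**Lemma 4.** *Under Assumption 1, for all $j$ and $s\ge0$,*
$$\log\mathbb Ee^{sY_j}\le sR+s^2/8.$$
*In particular, $\mathbb EY_j\le R$, and $\mathbb E\big(\frac{1+Y_j}2\big)^q\le3\,q!\,R^q$ for all integers $q\ge1$.*

*Proof.* The tangent to the convex function $g$ at $M$ gives $g(y)\ge(a+4)y-4M$. By Lemma 3, $\mathbb E_\eta Y\le(\eta^++4R)/(a+4)$. Therefore
$$\log\mathbb E_\eta e^{sY}=\int_0^s\mathbb E_{\eta+r}Y\,dr\le\frac{s\eta^++4sR+s^2/2}{a+4}.\tag{10}$$

Let $\Phi:=\max(e^s,\max_l\mathbb Ee^{sY_l})$, which is finite. If $\Phi=e^s$, the claim is immediate. Otherwise $\Phi=\mathbb Ee^{sY_j}$ for some $j$. We have
$$\eta_j^+\le(\theta^*_{jj})^++\sum_{l\ne j}(\theta^*_{jl})^+Y_l.$$
The weights $(\theta^*_{jl})^+/(a+4)$, including $l=j$, sum to at most $a/(a+4)<1$. Hölder's inequality therefore gives $\mathbb Ee^{s\eta_j^+/(a+4)}\le\Phi^{a/(a+4)}$. Applying (10) conditionally on the other variables,
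$$\log\Phi\le\frac a{a+4}\log\Phi+\frac{4sR+s^2/2}{a+4}.$$
This rearranges to $\log\Phi\le sR+s^2/8$.

Letting $s\downarrow0$ gives the bound on the mean. Taking $s=1/(2R)$ and using $R\ge2$ gives $\mathbb Ee^{(1+Y_j)/(2R)}\le3$, which implies the moment bounds. ∎

The next lemma shows that a clique attains the bound on the mean up to an additive constant.

**Lemma 5.** *Let $D\ge2$, $\gamma\ge0$ and $m:=e^{\gamma/4}$. Let $Q_s$ be the PSQR on $D$ variables with all off-diagonal entries $\gamma/(D-1)$ and all diagonal entries $-s$. For $0\le s\le2$,*
$$\mathbb E_{Q_0}\exp\Big(-s\sum_iY_i\Big)\le\exp\big(-sD(m-9)\big).$$

*Proof.* Let $\Pi$ be the law of $D$ independent Poisson variables with mean $m^2=e^{\gamma/2}$. Expanding the squares shows that $dQ_s/d\Pi=e^{-V}/\mathbb E_\Pi e^{-V}$, where
$$V:=\frac\gamma{2(D-1)}\sum_{i<l}(Y_i-Y_l)^2+s\sum_iY_i\ge0.$$
By Jensen's inequality and Lemma 2,
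$$\mathrm{KL}(Q_s\|\Pi)\le-\log\mathbb E_\Pi e^{-V}\le\mathbb E_\Pi V=D\Big(\frac\gamma2\mathrm{Var}_\Pi Y_1+s\,\mathbb E_\Pi Y_1\Big)\le D\Big(\frac\gamma2+2m\Big).$$
Apply the variational inequality $\mathbb E_{Q_s}T\le\mathrm{KL}(Q_s\|\Pi)+\log\mathbb E_\Pi e^T$ to $T=\frac12\sum_i(Y_i-m)^2$. Exchangeability, Lemma 2 and $\gamma=4\log m\le4m-4$ give
$$\mathbb E_{Q_s}(Y_1-m)^2\le\gamma+4m+2\log3\le8m.\tag{11}$$

Exchangeability also gives $\mathbb E_{Q_s}\eta_1=\gamma\,\mathbb E_{Q_s}Y_1-s$. By the lower bound in Lemma 3,
$$\mathbb E_{Q_s}[g(Y_1)-\gamma Y_1]\ge-s-2\ge-4.$$
On the other hand,
$$g(y)-\gamma y=4y\log(y/m)\le4(y-m)+4(y-m)^2/m.$$
Combining these with (11) yields $\mathbb E_{Q_s}Y_1\ge m-9$ for every $s\in[0,2]$. The lemma follows from
$$\log\mathbb E_{Q_0}e^{-s\sum_iY_i}=-D\int_0^s\mathbb E_{Q_r}Y_1\,dr.\qquad∎$$

### 6.3 Auxiliary Results

In this section Assumption 1 holds and $B=a+b$. For a fixed pair $j<k$ and a function $\varphi(\mathbf t,\sigma)$, write
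$$\mathbb E^\square[\varphi]:=\mathbb E\sum_{(\mathbf t,\sigma)\in\mathcal S(\mathbf X)}\varphi(\mathbf t,\sigma)=\sum_{\mathbf t\in\mathbb N^p}\sum_\sigma\mathrm P(\mathbf t^\sigma)\varphi(\mathbf t,\sigma).$$
With $H$ as in (3), define
$$W:=e^{-H},\qquad I:=\mathbb E^\square[Wz_0^2],\qquad\Gamma:=e^{B/2},\qquad\xi:=42\,\Gamma R/\Lambda.$$

Weighting by $W$ makes the four corners of a square equally likely. Although $W$ can be very large, its second moment is small.

**Lemma 6.** *We have $\mathbb E^\square[Wz_r]=0$ for all $r$, and $\mathbb E^\square[Wz_0z_r]=0$ for all $r\ne0$. For all $r$ and all integers $q\ge1$,*
$$\mathbb E^\square\big[W^2|z_r|^q\big]\le12\,\Gamma\,q!\,R^q.$$

*Proof.* By (3), $\mathrm P(\mathbf t^\sigma)W(\mathbf t,\sigma)=G(\mathbf t)$ does not depend on $\sigma$. Each $z_r$, and each $z_0z_r$ with $r\neq0$, is a function of $\mathbf t$ times one of $\sigma_1$, $\sigma_2$, $\sigma_1\sigma_2$. Summing over $\sigma$ gives zero.

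Next, $H(\mathbf t,\sigma)+H(\mathbf t,-\sigma)=2\theta^*_{jk}z_0$, and $|z_0|\le1/4$. Hence
$$\mathrm P(\mathbf t^\sigma)W(\mathbf t,\sigma)^2=\mathrm P(\mathbf t^{-\sigma})e^{-2\theta^*_{jk}z_0}\le\Gamma\,\mathrm P(\mathbf t^{-\sigma}).$$
Since $|z_r|$ depends only on $\mathbf t$, it follows that $\mathbb E^\square[W^2|z_r|^q]\le\Gamma\,\mathbb E^\square[|z_r|^q]$.

We have $d\le1/2$ and $c(t)\le\sqrt t+1/2$. So for each $r$ there is an index $l$ such that $|z_r|\le(1+\sqrt{x_l})/2$ on $\mathcal S(\mathbf x)$, for every $\mathbf x$. Now use $|\mathcal S(\mathbf x)|\le4$ and Lemma 4. ∎

The doubly exponential factor enters the upper bound only through $I$.

**Lemma 7.** $I\ge\frac1{64}(M+2)^{-6}\exp\big(-b(M+\tfrac54)\big)$.

*Proof.* Indexing each square by its lowest corner,
$$I=4\sum_{\mathbf t}G(\mathbf t)d_j^2d_k^2=4\,\mathbb E\Big[\frac{G(\mathbf X)}{\mathrm P(\mathbf X)}d_j^2d_k^2\Big],$$
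where now $d_j=d(X_j)$ and $d_k=d(X_k)$. Apply (3) with $\sigma=(-1,-1)$ and use $c(x)=\sqrt x+d(x)$:
$$\frac{G(\mathbf X)}{\mathrm P(\mathbf X)}=\frac{\exp(d_j\eta_j+d_k\eta_k+\theta^*_{jk}d_jd_k)}{\sqrt{(X_j+1)(X_k+1)}}.$$
We have $d_j\eta_j\ge-\eta_j^-/2$ and $d_j^2/\sqrt{X_j+1}\ge\frac1{16}(1+Y_j)^{-3}$, and likewise for $k$. Also $\theta^*_{jk}d_jd_k\ge-b/4$. By Jensen's inequality,
$$I\ge\frac1{64}\exp\Big(-\frac b4-\sum_{l\in\{j,k\}}\mathbb E\Big[\frac{\eta_l^-}2+3\log(1+Y_l)\Big]\Big).$$
Lemma 4 gives $\mathbb E\eta_l^-\le bR$ and $\mathbb E\log(1+Y_l)\le\log(1+R)$. Substituting $R=M+1$ completes the proof. ∎

**Lemma 8.** *With probability at least $1-\delta$, for all pairs $j<k$ and all $r\in\{0,\dots,2p\}$,*
$$|\partial_rL(\boldsymbol\beta^*)|\le\xi,\qquad\big|\partial_0\partial_rL(\boldsymbol\beta^*)-I\,\mathbf 1\{r=0\}\big|\le\xi.\tag{12}$$

*Proof.* Differentiation gives
$$-\rho'(H)=\frac W{1+W/\Lambda},\qquad\rho''(H)=\frac W{(1+W/\Lambda)^2}.$$
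Let $(\phi,\psi)$ be either $(-\rho'(H),z_r)$ or $(\rho''(H),z_0z_r)$. In both cases,
$$0\le\phi\le\min(W,\Lambda),\qquad0\le W-\phi\le2W^2/\Lambda,\qquad|\psi|\le|z_r|.$$
Put $\zeta_i:=\sum_{\mathcal S(\mathbf x_i)}\phi\psi$. By Lemma 6, it suffices to show that $\frac1n\sum_i\zeta_i$ is within $\xi$ of $\mathbb E^\square[W\psi]$.

Lemma 6 bounds the bias:
$$\big|\mathbb E\zeta_1-\mathbb E^\square[W\psi]\big|\le\frac2\Lambda\mathbb E^\square\big[W^2|z_r|\big]\le\frac{24\,\Gamma R}\Lambda.$$
It also bounds the moments. Since $\zeta_1$ has at most four terms, for $q\ge2$,
$$\mathbb E|\zeta_1|^q\le4^{q-1}\Lambda^{q-2}\,\mathbb E^\square\big[W^2|z_r|^q\big]\le\frac{q!}2\,(96\,\Gamma R^2)\,(4R\Lambda)^{q-2}.$$
Recall that $\ell/n=\Lambda^{-2}$. By Lemma 1, except with probability $2e^{-\ell}$, the deviation of the average from its mean is at most
$$\frac{\sqrt{192\,\Gamma}\,R+4R}\Lambda\le\frac{18\,\Gamma R}\Lambda.$$
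Bias and deviation add up to $\xi$. There are $2(2p+1)\binom p2\le2p^3$ averages, so the total failure probability is at most $4p^3e^{-\ell}=\delta$. ∎

The last auxiliary result is deterministic. It bounds the error in coordinate $0$ without requiring the other coordinates to be estimated accurately.

**Lemma 9.** *If (12) holds and $\hat{\boldsymbol\beta}\in\mathcal C$ satisfies (6), then $|\hat\beta_0-\theta^*_{jk}|\le8(B+1)\xi/I$.*

*Proof.* Let $\boldsymbol\Delta:=\hat{\boldsymbol\beta}-\boldsymbol\beta^*$. We have $\boldsymbol\beta^*\in\mathcal C$ and $|\beta_0^*|\le B$, so $\|\boldsymbol\Delta\|_1\le6B+1$. Convexity and (6) give $L(\hat{\boldsymbol\beta})-L(\boldsymbol\beta^*)\le1/\Lambda$. Hence
$$\Psi:=L(\hat{\boldsymbol\beta})-L(\boldsymbol\beta^*)-\nabla L(\boldsymbol\beta^*)^\top\boldsymbol\Delta\le\frac1\Lambda+(6B+1)\xi.\tag{13}$$

Next,
$$\rho'''(h)=-\rho''(h)\,\frac{1-e^{-h}/\Lambda}{1+e^{-h}/\Lambda},$$
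so $|\rho'''|\le\rho''$. For all real $h$ and $s$, Taylor's formula gives
$$|\rho'(h+s)-\rho'(h)-\rho''(h)s|\le s^2\int_0^1(1-\tau)\rho''(h+\tau s)\,d\tau=\rho(h+s)-\rho(h)-\rho'(h)s.$$
Apply this to every term of (5), with $h=H$ and $s=\boldsymbol\Delta^\top\mathbf z$. Since $|z_0|\le1/4$,
$$\Big|\partial_0L(\hat{\boldsymbol\beta})-\partial_0L(\boldsymbol\beta^*)-\sum_r\partial_0\partial_rL(\boldsymbol\beta^*)\Delta_r\Big|\le\frac\Psi4.$$
Together with (12), this yields
$$\big|\partial_0L(\hat{\boldsymbol\beta})-I\Delta_0\big|\le\xi+(6B+1)\xi+\Psi/4.\tag{14}$$

Finally, $\hat{\boldsymbol\beta}-\operatorname{sign}(\Delta_0)\mathbf e_0\in\mathcal C$, because $\mathcal C$ is a product set and $|\beta^*_0|\le B$. Thus (6) gives $\operatorname{sign}(\Delta_0)\,\partial_0L(\hat{\boldsymbol\beta})\le1/\Lambda$. By (13), (14) and $1/\Lambda\le\xi$,
$$I|\Delta_0|\le\frac5{4\Lambda}+\xi+\frac54(6B+1)\xi\le8(B+1)\xi.\qquad∎$$

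### 6.4 Proof of Theorem 1

**Bound the error.** By Lemmas 7, 8 and 9, with probability at least $1-\delta$, every pair satisfies
$$|\hat\theta_{jk}-\theta^*_{jk}|\le8\cdot42\cdot64\,(B+1)\,e^{B/2}\,(M+1)(M+2)^6\,e^{b(M+5/4)}\sqrt{\ell/n}.$$
Now use $B+1\le4e^{B/4}$, $(M+1)(M+2)^6\le1458\,e^{7a/4}$ and $B=a+b$. This gives (7) with $C=2^{27}$. At the stated sample size the error is less than $\kappa/2$, so thresholding recovers the graph under Assumption 2.

**Bound the running time.** We use Theorem 2 of Jaggi (2013). For a differentiable convex function with curvature constant $C_f$ on a compact convex set, one of the first $T\ge2$ Frank–Wolfe iterates has duality gap $O(C_f/T)$. The duality gap is the left side of (6). The constant $C_f$ is at most the squared $l_1$ diameter of the set times the supremum of the absolute Hessian entries.

Here $\rho''\le\Lambda/4$ and $z_r^2\le1+x_{\max}$, so $C_f\le(6B+2)^2\Lambda(1+x_{\max})$. Since $\Lambda^2\le n$, condition (6) is reached in $O(n(1+B)^2(1+x_{\max}))$ iterations. Each iteration costs $O(np)$ operations, and there are fewer than $p^2$ pairs. ∎

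By Lemma 4 and a union bound, $x_{\max}=O(e^{a/2}+\log(np/\delta))$ with probability at least $1-\delta$.

### 6.5 Proofs of Theorem 2 and Corollary 1

Santhanam and Wainwright (2012) use strongly coupled cliques to hide an edge of an Ising model. Here a clique generates large counts, which suppress two further variables.

**Construct a block.** Put
$$\gamma:=a(1-2/D),\qquad b':=b(1-1/D),\qquad m:=e^{\gamma/4}.$$
For $0\le\tau\le\kappa$, let $\mathrm P^\tau$ be the PSQR with zero diagonal on $D$ clique variables and two further variables $u,v$, with these weights:

- each pair of clique variables has weight $\gamma/(D-1)$;
- each clique variable is joined to $u$ and to $v$ with weight $-b'/D$;
- the pair $u,v$ has weight $-\tau$.

A clique row has positive part $\gamma\le a$ and negative part $2b'/D\le2b/D\le b$. The rows of $u$ and $v$ have no positive part, and their negative part is at most $b'+\kappa\le b$. So Assumption 1 holds, and the width is at most $w$ when $a=b=w$. Since $D\ge3$, we have $\gamma/(D-1)\ge a/(2D)\ge\kappa$ and $b'/D\ge b/(2D)\ge\kappa$. So Assumption 2 holds for $\tau\in\{0,\kappa\}$.

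**Bound the information in one sample.** Let $\bar Y$ be the average of the $Y_i$ over the clique, and let $Q_0$ be as in Lemma 5. Then
$$\mathrm P^\tau(\mathbf x)\propto Q_0(\mathbf x_{\rm clique})\,\frac{\exp[-b'\bar y(y_u+y_v)-\tau y_uy_v]}{x_u!\,x_v!}.$$
The terms with $x_u=x_v=0$ sum to $1$, so the normalizing constant is at least $1$. When $x_u,x_v\ge1$, the exponential is at most $e^{-2b'\bar y}$. Also $\sum_{x\ge1}x/x!=e$. Lemma 5 with $s=2b'/D\le2$ gives
$$\mathbb E_{\mathrm P^\tau}[X_uX_v]\le e^2\,\mathbb E_{Q_0}e^{-2b'\bar Y}\le e^2e^{-2b'(m-9)}.$$
The laws $\mathrm P^\tau$ form an exponential family with statistic $-Y_uY_v$, whose square is $X_uX_v$. Therefore
$$\mathrm{KL}(\mathrm P^\kappa\|\mathrm P^0)=\int_0^\kappa\tau\,\mathrm{Var}_{\mathrm P^\tau}(Y_uY_v)\,d\tau\le\frac{e^2\kappa^2}2e^{-2b'(m-9)}.\tag{15}$$

**Hide one edge among many blocks.** Take $N:=\lfloor p/(D+2)\rfloor\ge\sqrt p$ independent blocks, and give any remaining variables zero parameters. In model $0$, every block has law $\mathrm P^0$. In model $i\in\{1,\dots,N\}$, block $i$ has law $\mathrm P^\kappa$ and the others have law $\mathrm P^0$. These models have distinct graphs.

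Let $A_i$ be the event that the estimator returns the graph of model $i$. Under model $0$, the disjoint events $A_1,\dots,A_N$ have total probability at most $\delta$. So some $A_i$ has probability at most $\delta/N$ under model $0$, while it has probability at least $3/4$ under model $i$. The data processing inequality gives
$$n\,\mathrm{KL}(\mathrm P^\kappa\|\mathrm P^0)\ge\frac34\log\frac N\delta-\log2\ge\frac14\log\frac N\delta\ge\frac18\log\frac p\delta.$$
Combining this with (15), $4e^2<30$ and $b'\le b$ proves (8).

Finally, $(1-1/D)e^{-a/(2D)}\ge1-(a+2)/(2D)$. If $D\ge(a+2)e^{a/4}$, the exponent in (8) is therefore at least $2be^{a/4}-19b$. This proves Theorem 2. ∎

**Deduce the corollary.** A model of width at most $w$ satisfies Assumption 1 with $a=b=w$. The upper bound follows from Theorem 1 and $\log(4p^3/\delta)\le5\log(p/\delta)$.

For the lower bound, take $D:=\lceil(w+2)e^{w/4}\rceil$. Then $\max(3,w)\le D\le4we^{w/4}$. Hence $w/(2D)\ge e^{-w/4}/8\ge\kappa$ and $4(D+2)^2\le144w^2e^{w/2}\le p$, so Theorem 2 applies. ∎

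### 6.6 Proof of Proposition 1

Let $\theta^*_{12}=\theta^*_{23}=t$ and $\theta^*_{45}=\kappa$, with all other entries on or above the diagonal equal to zero. We will choose $t,\kappa\in(0,1/2]$, first $t$ and then $\kappa$.

The population loss $F:=\mathbb EF_n$ is smooth. Its Hessian is positive definite because $\mathrm P$ has full support. It is also coercive. Indeed, its $j$th term is $\mathbb E[e^h-h\mu_j]$, where $h=\theta_{jj}+\sum_{k\ne j}\theta_{jk}X_k$ and $\mu_j:=\mathbb E[X_j\mid\mathbf X_{-j}]>0$. The integrand is bounded below by the integrable function $\mu_j-\mu_j\log\mu_j$, and it tends to infinity as $|h|\to\infty$. The values of $h$ at $\mathbf x_{-j}=\mathbf 0$ and at the unit vectors determine row $j$ linearly.

On block diagonal matrices, $F$ splits as $F_{123}+F_{45}$. Both summands have the same properties.

**The chain produces a false edge.** Let $U$ be Poisson with mean $1$. Set $c_0:=\mathrm{Cov}(U,\sqrt U)>0$ and $v_0:=\mathrm{Var}\sqrt U$. Since $\sqrt U$ is not an affine function of $U$, the Cauchy–Schwarz inequality gives $c_0^2<v_0$.

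Minimize $F_{123}$ subject to $\theta_{13}=0$. By uniqueness and symmetry, the minimizer has $\theta_{11}=\theta_{33}=\alpha$, $\theta_{22}=\alpha'$ and $\theta_{12}=\theta_{23}=\omega$. These values vanish at $t=0$, and they are smooth in $t$ by the implicit function theorem.

The pointwise Taylor remainders below are bounded by the indicated power of $t$ times $O(e^{K(X_1+X_2+X_3)})$ for a constant $K$, so they may be integrated. The variables $X_1$ and $X_3$ are independent given $X_2$, with common conditional mean
$$\mu(X_2)=1+tc_0\sqrt{X_2}+O(t^2).$$
Stationarity in the diagonal entries gives $\mathbb Ee^{\alpha+\omega X_2}=\mathbb EX_1$ and $\mathbb Ee^{\alpha'+\omega(X_1+X_3)}=\mathbb EX_2$. Stationarity in $\theta_{12}$ then reads
$$2\,\mathrm{Cov}(X_1,X_2)=\mathrm{Cov}(e^{\alpha+\omega X_2},X_2)+\mathrm{Cov}(e^{\alpha'+\omega(X_1+X_3)},X_1).$$
The left side is $2c_0^2t+O(t^2)$ and the right side is $2\omega+O(t^2)$. Hence $\omega=c_0^2t+O(t^2)$. At the restricted minimizer,
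$$-\frac{\partial F_{123}}{\partial\theta_{13}}=2\,\mathrm{Cov}\big(\mu(X_2)-e^{\alpha+\omega X_2},\ \mu(X_2)\big)=2c_0^2(v_0-c_0^2)\,t^2+O(t^3).$$

Fix $t$ small enough that this is nonzero. Then the unrestricted minimizer of $F_{123}$ has $\theta_{13}\ne0$. By coercivity and strict convexity, the penalized minimizer is continuous in $\lambda$. So it has $\theta_{13}\ne0$ for all $\lambda$ in some interval $[0,\lambda_0]$ with $\lambda_0>0$.

**A penalty that removes the false edge also removes a true one.** Choose $\kappa>0$ small enough that $\lambda_1:=2|\mathrm{Cov}(X_4,X_5)|\le\lambda_0$.

Almost surely, $F_n\to F$ at all rational points. By convexity, $F_n\to F$ and $\nabla F_n\to\nabla F$ locally uniformly (Rockafellar, 1970, Theorems 10.8 and 25.7). Fix such a sample path. Suppose that, for infinitely many $n$, some minimizer $\hat\Theta_n$ of (4) with some penalty $\lambda_n$ has the correct graph.

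Since $F_n(\hat\Theta_n)\le F_n(\mathbf 0)=5$, convexity of $F_n$ and coercivity of $F$ imply that the $\hat\Theta_n$ are bounded. Their $(4,5)$ entries are nonzero, so $\lambda_n=|\partial F_n(\hat\Theta_n)/\partial\theta_{45}|$. Along a subsequence,
$$\hat\Theta_n\to\bar\Theta,\qquad\lambda_n\to\lambda=|\partial F(\bar\Theta)/\partial\theta_{45}|.$$
The limit $\bar\Theta$ minimizes the population objective with penalty $\lambda$. It is block diagonal and has $\bar\theta_{13}=0$. Each block therefore minimizes its own penalized objective, and the first block forces $\lambda>\lambda_0\ge\lambda_1$.

In the second block, consider the point $\theta_{45}=0$, $\theta_{44}=\log\mathbb EX_4$, $\theta_{55}=\log\mathbb EX_5$. There the diagonal derivatives vanish and $|\partial F_{45}/\partial\theta_{45}|=\lambda_1<\lambda$. This point is therefore the unique penalized minimizer. It follows that $|\partial F(\bar\Theta)/\partial\theta_{45}|=\lambda_1<\lambda$, a contradiction. ∎
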